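\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Universal Approximation on the Hypersphere\\ with Prescribed Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Finite mixtures of von Mises--Fisher distributions are known to approximate every continuous density on $S^m$ uniformly when their parameters can be chosen freely. We determine exactly which sets of parameters retain this property. The criterion is the divergence of a series, whose partial sums also give an exponential error bound. It follows that concentrations $\kappa_j\to\infty$, with one suitable mean direction each, suffice if and only if $\sum_j\kappa_j^{-m/2}=\infty$. For independent uniform mean directions we obtain an exact test: on $S^2$ the concentrations $\gamma j\log\log j$ almost surely suffice when $0<\gamma\le 1/2$ and almost surely fail when $\gamma>1/2$. We also settle the case in which the components of each mixture must share one concentration.
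\end{abstract}

\section{Introduction}
Much of the appeal of finite mixture models \citep{mclachlan2000} comes from their ability to imitate an arbitrary density. For normal and other location-scale mixtures in Euclidean space, this is supported by density theorems \citep{bacharoglou2010,nguyen2019} and, under further assumptions on the target, by rates of approximation \citep{kruijer2010,ma2024,nguyen2025}.

For directional data, which lie on the unit hypersphere $S^m\subset\R^{m+1}$, $m\ge1$, the usual component is the von Mises--Fisher density
$$f_\lambda(x)=c_{m+1}(\kappa)\exp(\kappa\langle x,\mu\rangle),\qquad \lambda=(\mu,\kappa)\in\Theta:=S^m\times(0,\infty).$$
Here $\mu$ is the mean direction, $\kappa$ the concentration and $c_{m+1}(\kappa)$ a normalizing constant. The finite mixtures
\begin{equation}\label{mix}
g=\sum_{h=1}^H\pi_hf_{\lambda_h},\qquad \pi_h>0,\quad \sum_{h=1}^H\pi_h=1,
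\end{equation}
are a standard tool for clustering \citep{banerjee2005}. \citet{ng2020} proved that every continuous density on $S^m$ is a uniform limit of such mixtures. Each of their mixtures uses one large integer concentration and a very fine set of mean directions.

Suppose now that the components must come from a prescribed set $\Lambda\subset\Theta$, as happens when they are fixed on a grid or drawn at random and only the weights are fitted. We call $\Lambda$ \emph{universal} if every continuous density on $S^m$ is a uniform limit of mixtures \eqref{mix} with all $\lambda_h\in\Lambda$. The theorem of Ng and Kwong gives one example, $\Lambda=S^m\times\mathbb N$. Which sets are universal?

The closest earlier work is in potential theory. For Poisson kernels on the circle, the corresponding question was studied by \citet{bonsall1989} and answered by \citet{hayman1990}, in terms of a series over Whitney squares that must diverge at every boundary point. \citet{gardiner1993,gardiner1996} treated Poisson kernels in higher dimensions and Green functions. For Gaussian and von Mises--Fisher kernels, \citet{ranosova1994,ranosova1997} studied the representation of $L^1$ functions by series with prescribed parameters, through sets of determination for the heat and Helmholtz equations. Uniform approximation is a different problem, since it can fail because of a single point. For example, mixtures from $\{(\mu,\kappa):|\mu-x_0|\ge\kappa^{-1/4}\}$ approximate every density in $L^1$, but Theorem \ref{criterion} below shows that this set is not universal.

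In this paper we characterize the universal sets, with no assumption on $\Lambda$ or on the continuous target, and we bound the error of approximation. To our knowledge no such characterization was known. The form of the criterion is modelled on that of Hayman and Lyons, but there is an essential difference. Poisson kernels from one Whitney square are uniformly comparable, whereas neighbouring von Mises--Fisher kernels have tails of very different sizes. As a result, divergence at every point is not sufficient in general, and the series has to be tested against all probability measures. Our proof uses no potential theory. It corrects a residual from coarse to fine scales, as in multilevel approximation \citep{floater1996}, and the main work is to keep the weights non-negative while exploiting the tails of distant components. We then apply the criterion to prescribed concentrations and to random directions. A last theorem, on mixtures with a common concentration, contains that of Ng and Kwong as a special case.

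Section \ref{sec:background} sets up the notation and Section \ref{sec:main} states the results. The criterion and the error bound are proved in Section \ref{sec:proof}, and the other results in Section \ref{sec:rest}.

\section{Background}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm on $S^m$, $d\omega_m$ for surface measure and $\omega_m$ for its total mass, with $\omega_0=2$. Distances and Lipschitz constants refer to $|\cdot|$. The modulus of continuity of $f$ is $\Omega_f(r)=\max_{|x-y|\le r}|f(x)-f(y)|$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

A cap $\{y\in S^m:|y-x|<r\}$, $0\le r\le2$, occupies the fraction
$$v(r)=\frac{\omega_{m-1}}{\omega_m}\int_0^rs^{m-1}(1-s^2/4)^{(m-2)/2}\,ds$$
of the sphere. Hence, for $r\le1$,
\begin{equation}\label{cap}
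v(r)=\beta r^m(1+O(r^2)),\qquad v'(r)\le Cr^{m-1},\qquad \beta:=\frac{\omega_{m-1}}{m\,\omega_m}.
\end{equation}

For $\lambda=(\mu_\lambda,\kappa_\lambda)$, let $k_\lambda$ be the density $f_\lambda$ rescaled to have maximum one:
$$k_\lambda(x)=\exp\big(\kappa_\lambda(\langle x,\mu_\lambda\rangle-1)\big)=\exp\big(-\kappa_\lambda|x-\mu_\lambda|^2/2\big).$$
We use the last expression to define $k_\lambda$ on all of $\R^{m+1}$. By \eqref{cap},
\begin{equation}\label{mass}
c\,\kappa_\lambda^{-m/2}\le\int_{S^m}k_\lambda\,d\omega_m\le C\kappa_\lambda^{-m/2}\qquad(\kappa_\lambda\ge1/2).
\end{equation}
Let $\mathcal C(\Lambda)$ be the cone of finite non-negative combinations of the $k_\lambda$, $\lambda\in\Lambda$. Dividing by integrals shows that $\Lambda$ is universal if and only if $\mathcal C(\Lambda)$ is uniformly dense among the non-negative continuous functions on $S^m$.

We say that $\lambda$ has \emph{level} $n_\lambda=n\in\{0,1,\dots\}$ if $4^n\le\kappa_\lambda<4^{n+1}$. A kernel of level $n$ has width about $2^{-n}$. A \emph{cell} of level $n$ is a non-empty set
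$$Q=(U\cap S^m)\times[4^n,4^{n+1}),$$
where $U\subset\R^{m+1}$ is a half-open dyadic cube of side $2^{-n}$. The cells partition $S^m\times[1,\infty)$, and
\begin{equation}\label{cell}
|\mu_\lambda-\mu_\tau|<D\kappa_\lambda^{-1/2}\quad\text{if $\lambda,\tau$ lie in one cell},\qquad D:=2\sqrt{m+1}.
\end{equation}
We call $\Lambda$ \emph{sparse} if $\sup_Q\#(\Lambda\cap Q)<\infty$ and only finitely many of its members have $\kappa<1$.

For a Borel probability measure $\nu$ on $S^m$, define
$$W(\Lambda,\nu)=\sum_Q\ \sup_{\lambda\in\Lambda\cap Q}\int_{S^m}k_\lambda\,d\nu,$$
where the sum runs over all cells and an empty supremum is zero. Let $W_{p,q}(\Lambda,\nu)$ be the finite sum over the cells of levels $p,\dots,q$, and put $W_{p,q}(\Lambda)=\inf_\nu W_{p,q}(\Lambda,\nu)$.

\section{Main Results}
\label{sec:main}

\begin{theorem}\label{criterion}
For every set $\Lambda\subset\Theta$ the following are equivalent.
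\begin{enumerate}
\item[(a)] $\Lambda$ is universal.
\item[(b)] $W(\Lambda,\nu)=\infty$ for every Borel probability measure $\nu$ on $S^m$.
\item[(c)] Every strictly positive continuous density on $S^m$ is the sum of a uniformly convergent series $\sum_{h}\pi_hf_{\lambda_h}$ with $\lambda_h\in\Lambda$, $\pi_h>0$ and $\sum_h\pi_h=1$.
\end{enumerate}
If $\Lambda$ is sparse, they are also equivalent to
\begin{enumerate}
\item[(d)] $\sum_{(\mu,\kappa)\in\Lambda}\exp\big(\kappa(\langle x,\mu\rangle-1)\big)=\infty$ for every $x\in S^m$.
\end{enumerate}
\end{theorem}

The sufficiency of (b) comes from the next estimate, which also applies to finite sets $\Lambda$.

\begin{theorem}\label{rate}
There are $c,C>0$, depending only on $m$, with the following property. Let $\Lambda\subset\Theta$, let $0\le p\le q$ be integers, and suppose that $W:=W_{p,q}(\Lambda)\ge C$. For every continuous density $f$ there is a finite mixture $g$ of components from $\Lambda$, of levels $p,\dots,q$, such that
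\begin{equation}\label{abs}
\|f-g\|_\infty\le C\|f\|_\infty\big(\Omega_f(2^{-p})+e^{-cW}\big).
\end{equation}
If $f>0$ and $\log f$ is $2^p$-Lipschitz, then $g$ can be chosen so that
\begin{equation}\label{rel}
\|g/f-1\|_\infty\le Ce^{-cW}.
\end{equation}
\end{theorem}

The measures in (b) cannot in general be replaced by point masses, and the exponential order in \eqref{rel} cannot be improved.

\begin{proposition}\label{sharp}
(i) For $m\ge2$ there is a set $\Lambda$ which is not universal although $W(\Lambda,\delta_x)=\infty$ for every $x\in S^m$.

(ii) Let $f(x)\propto e^{-|x-x_0|}$ with $x_0\in S^m$, and let $\Lambda=S^m\times[1,4^{q+1})$. Then $W_{0,q}(\Lambda)\ge c(q+1)$, and every mixture $g$ from $\Lambda$ satisfies $\|f-g\|_\infty\ge c\,e^{-CW_{0,q}(\Lambda)}$.
\end{proposition}

The first application resembles M\"untz's theorem, and on $S^2$ it involves the same series $\sum1/\kappa_j$. The directions in it do not depend on the density being approximated.

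\begin{theorem}\label{muntz}
Let $0<\kappa_j\to\infty$. There exist $\mu_j\in S^m$ such that $\{(\mu_j,\kappa_j):j\ge1\}$ is universal if and only if $\sum_j\kappa_j^{-m/2}=\infty$.
\end{theorem}

For random directions the threshold is lower, and it can be located exactly.

\begin{theorem}\label{random}
Let $\mu_1,\mu_2,\dots$ be independent and uniform on $S^m$, and let $\kappa_j=2a_j(\beta j)^{2/m}$, where $0<a_1\le a_2\le\cdots$ and $\beta$ is given in \eqref{cap}. If
\begin{equation}\label{test}
\sum_{j=1}^\infty\frac{e^{-a_j}}{j\,a_j}
\end{equation}
diverges, then $\{(\mu_j,\kappa_j):j\ge1\}$ is almost surely universal. If it converges, this set is almost surely not universal.
\end{theorem}

On $S^2$ we have $\beta=1/4$ and $\kappa_j=ja_j/2$. Thus $S^2\times\mathbb N$ remains universal when we keep just one random direction for each integer. The concentrations may even be raised to $\frac12j\log\log j$ for large $j$, but not to $\frac12j(\log\log j+\varepsilon\log\log\log j)$ for any $\varepsilon>0$.

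These examples combine many concentrations in one mixture. To describe what is possible with a single concentration, let
$$h_\Lambda(\kappa)=\sup_{x\in S^m}\inf\{|x-\mu|:(\mu,\kappa)\in\Lambda\},\qquad\inf\emptyset=\infty .$$

\begin{theorem}\label{common}
The mixtures from $\Lambda$ whose components share one concentration are uniformly dense among the continuous densities if and only if $\liminf_{\kappa\to\infty}\sqrt\kappa\,h_\Lambda(\kappa)=0$.
\end{theorem}

The theorem of \citet{ng2020} is the case $\Lambda=S^m\times\mathbb N$, in which $h_\Lambda$ vanishes at the positive integers.

\section{Proofs of Theorems \ref{criterion} and \ref{rate}}
\label{sec:proof}
Four lemmas precede the proofs. A finitely supported family $w=(w_\lambda)$ of non-negative numbers, indexed by $S^m\times[1,\infty)$, is called \emph{admissible} if $\sum_{\lambda\in Q}w_\lambda\le1$ for every cell $Q$. We write
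$$G_w=\sum_\lambda w_\lambda k_\lambda,\qquad t_\lambda(x)=2^{n_\lambda}|x-\mu_\lambda|,$$
and note that $e^{-2t_\lambda^2}\le k_\lambda\le e^{-t_\lambda^2/2}$.

\begin{lemma}\label{tail}
There is $C_0=C_0(m)$ such that, for all admissible $w$, $n\ge0$, $t\ge0$ and $x\in\R^{m+1}$,
$$\sum_{\lambda:\ n_\lambda=n,\ t_\lambda(x)\ge t}w_\lambda e^{-t_\lambda(x)^2/4}\le C_0e^{-t^2/8}.$$
\end{lemma}
\begin{proof}
The parameters of level $n$ with $i\le t_\lambda(x)<i+1$ lie in at most $(2i+4)^{m+1}$ cells. The sum is therefore at most $e^{-t^2/8}\sum_{i\ge0}(2i+4)^{m+1}e^{-i^2/8}$.
\end{proof}

In the construction below, a kernel receives a weight proportional to the current residual at its centre. It is of little use at a distant point $x$ if wider kernels have already used up the residual near that centre. The next lemma shows that the kernels exposed to this effect account for at most half of $G_w(x)$.

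Fix an integer $L=L(m)\ge4$ with $C_0\sum_{i\ge L}\exp(8-4^i/8)\le1/2$. Given $x\in S^m$, put $d_\lambda=|x-\mu_\lambda|$, and say that $\tau$ \emph{screens} $\lambda$ if
\begin{equation}\label{screen}
n_\tau\le n_\lambda-L,\qquad 2^{n_\tau}d_\lambda\ge1,\qquad|\mu_\tau-\mu_\lambda|\le d_\lambda .
\end{equation}
Given an admissible $w$, call $\lambda$ \emph{visible from $x$} if the $\tau$ that screen $\lambda$ have total weight $\sum w_\tau<1$.

\begin{lemma}\label{visible}
For every admissible $w$ and every $x\in S^m$,
$$\sum_{\lambda\text{ visible from }x}w_\lambda k_\lambda(x)\ge\tfrac12G_w(x).$$
\end{lemma}
\begin{proof}
Fix $\tau$ and let $s=\max(1,t_\tau(x)/2)$, so that $k_\tau(x)\ge e^{-8s^2}$. If $\tau$ screens $\lambda$, then $d_\tau\le2d_\lambda$, and hence $2^{n_\tau}d_\lambda\ge s$. Such a $\lambda$ has level $n_\tau+i$ for some $i\ge L$, and then $t_\lambda(x)\ge2^is$. By Lemma \ref{tail}, the choice of $L$ and $s\ge1$,
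$$\sum_{\lambda\text{ screened by }\tau}w_\lambda k_\lambda(x)\le C_0\sum_{i\ge L}e^{-4^is^2/8}\le\tfrac12e^{-8s^2}\le\tfrac12k_\tau(x).$$
Multiply by $w_\tau$ and sum over $\tau$. On the left, each $\lambda$ that is not visible is counted with multiplicity at least one. The right side becomes $G_w(x)/2$.
\end{proof}

The following lemma is the main step. It turns a sum $G_w$ that is merely large, and may be very uneven, into an accurate approximation from below.

\begin{lemma}\label{residual}
Let $w$ be admissible and supported on levels $p,\dots,q$. Let $F>0$ on $S^m$, with $\log F$ being $2^p$-Lipschitz. Then there is a non-negative combination $g$ of the $k_\lambda$ with $w_\lambda>0$ such that
$$0<F(x)-g(x)\le CF(x)e^{-cG_w(x)}\qquad(x\in S^m).$$
\end{lemma}
\begin{proof}
Extend $\log F$ to a $2^p$-Lipschitz function on $\R^{m+1}$. With a constant $\eta=\eta(m)>0$ chosen below, set $R_p=F$ and
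$$R_{n+1}=R_n-\eta\sum_{n_\lambda=n}w_\lambda R_n(\mu_\lambda)\,k_\lambda\qquad(p\le n\le q).$$

\emph{Step 1: $R_n>0$ and $\log R_n$ is $2^n$-Lipschitz.} This holds for $n=p$. Assume it for some $n\le q$, and write $R_{n+1}=R_n(1-\eta T_n)$, where
$$T_n=\sum_{n_\lambda=n}w_\lambda u_\lambda,\qquad u_\lambda(x)=\frac{R_{n_\lambda}(\mu_\lambda)}{R_{n_\lambda}(x)}\,k_\lambda(x).$$
For $n_\lambda=n$ the function $u_\lambda$ is locally Lipschitz, and
\begin{equation}\label{ubound}
u_\lambda\le e^{t_\lambda-t_\lambda^2/2}\le Ce^{-t_\lambda^2/4}.
\end{equation}
Almost everywhere we also have
$$|\nabla u_\lambda|\le2^n(1+4t_\lambda)e^{t_\lambda-t_\lambda^2/2}\le C2^ne^{-t_\lambda^2/4}.$$
By Lemma \ref{tail} there is $C_1=C_1(m)$, independent of $n$ and $\eta$, such that $0\le T_n\le C_1$ and $T_n$ is $C_12^n$-Lipschitz. Take $\eta=1/(2C_1)$. Then $\eta T_n\le1/2$, so $R_{n+1}>0$, and $\psi_n:=-\log(1-\eta T_n)$ satisfies
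\begin{equation}\label{psi}
0\le\eta T_n\le\psi_n\le2\eta T_n\le1,\qquad|\psi_n(x)-\psi_n(y)|\le2^n|x-y|.
\end{equation}
Thus $\log R_{n+1}=\log R_n-\psi_n$ is $2^{n+1}$-Lipschitz, which completes the induction.

It follows that $g:=F-R_{q+1}$ is a non-negative combination of the required kernels, and
\begin{equation}\label{product}
0<F-g=F\exp\Big(-\sum_{n=p}^q\psi_n\Big)\le F\exp\Big(-\eta\sum_\lambda w_\lambda u_\lambda\Big).
\end{equation}

\emph{Step 2: if $w_\lambda>0$, $\lambda$ is visible from $x$ and $d_\lambda\le2^{-p}$, then $u_\lambda(x)\ge c\,k_\lambda(x)$.} Let $n=n_\lambda$ and $d=d_\lambda$. Since $2^pd\le1$,
$$\log\frac{R_n(x)}{R_n(\mu_\lambda)}\le1+\sum_{i=p}^{n-1}\big(\psi_i(\mu_\lambda)-\psi_i(x)\big).$$
By \eqref{psi}, the indices with $2^id<1$ contribute at most $\sum2^id\le2$, and those with $i>n-L$ contribute at most $L$. Let $I$ be the set of remaining indices, for which $2^id\ge1$ and $i\le n-L$. By \eqref{psi} and \eqref{ubound}, they contribute at most
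$$C\sum_{\tau:\ n_\tau\in I}w_\tau e^{-t_\tau(\mu_\lambda)^2/4}.$$
In this sum every $\tau$ with $|\mu_\tau-\mu_\lambda|\le d$ satisfies \eqref{screen}, so these $\tau$ have total weight less than one. By Lemma \ref{tail}, the other terms add up to at most $C_0\sum_{i\in I}\exp(-4^id^2/8)\le C$. Hence $R_n(x)\le CR_n(\mu_\lambda)$, as claimed.

\emph{Step 3: conclusion.} By Lemma \ref{tail}, the $\lambda$ with $d_\lambda>2^{-p}$ contribute at most $C_0\sum_{n\ge p}\exp(-4^{n-p}/8)\le C$ to $G_w(x)$. Step 2 and Lemma \ref{visible} now give
$$\sum_\lambda w_\lambda u_\lambda(x)\ge c\big(\tfrac12G_w(x)-C\big).$$
Substituting this in \eqref{product} proves the lemma.
\end{proof}

Suitable weights $w$ are supplied by a standard separation argument.

\begin{lemma}\label{dual}
If $W=W_{p,q}(\Lambda)>0$, there is an admissible $w$, supported on members of $\Lambda$ of levels $p,\dots,q$, with $G_w>W/2$ on $S^m$.
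\end{lemma}
\begin{proof}
Otherwise the convex set of all such $G_w$ is disjoint from the open convex set $O=\{\varphi\in C(S^m):\min\varphi>W/2\}$. By the Hahn--Banach and Riesz theorems there is a non-zero signed measure $\nu$ with $\int G_w\,d\nu\le\int\varphi\,d\nu$ for all these $w$ and all $\varphi\in O$. Since $O$ is stable under the addition of non-negative functions, $\nu\ge0$, and we may take it to be a probability measure. The supremum of the left side is then $W_{p,q}(\Lambda,\nu)\ge W$, while the infimum of the right side is $W/2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By Lemmas \ref{residual} and \ref{dual}, for every $F$ as in Lemma \ref{residual} there is $g_0\in\mathcal C(\Lambda)$, using only levels $p,\dots,q$, with
$$(1-\varepsilon)F\le g_0\le F,\qquad\varepsilon=Ce^{-cW}.$$
The assumed lower bound on $W$ ensures that $\varepsilon\le1/2$. Put $Z=\int g_0\,d\omega_m$ and $g=g_0/Z$. If $\log f$ is $2^p$-Lipschitz, take $F=f$. Then $1-\varepsilon\le Z\le1$, so $|g/f-1|\le2\varepsilon$, which is \eqref{rel}.

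For general $f$, let $\delta=\Omega_f(2^{-p})$ and
$$F(x)=\max_{y\in S^m}f(y)e^{-2^p|x-y|}.$$
Then $F>0$ and $\log F$ is $2^p$-Lipschitz. Subdividing a shortest arc from $x$ to $y$ gives $f(y)\le f(x)+(1+2t)\delta$, where $t=2^p|x-y|$. As $(1+2t)e^{-t}\le2$, we have $f\le F\le f+2\delta$. Consequently
$$\|g_0-f\|_\infty\le2\delta+\varepsilon\|f\|_\infty,\qquad Z\ge\tfrac12,\qquad|Z-1|\le\varepsilon+2\omega_m\delta.$$
Now \eqref{abs} follows from $\|g-f\|_\infty\le2\|g_0-f\|_\infty+2|Z-1|\,\|f\|_\infty$ and $\|f\|_\infty\ge1/\omega_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
(b)$\Rightarrow$(a). Fix $p$. The functions $\nu\mapsto W_{p,q}(\Lambda,\nu)$ are lower semicontinuous on the weakly compact set of probability measures. There are finitely many cells of level less than $p$, so by (b) these functions increase to infinity pointwise as $q\to\infty$. By compactness, $W_{p,q}(\Lambda)\to\infty$. In \eqref{abs}, take first $p$ and then $q$ large.

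(a)$\Rightarrow$(b). Fix $p$ and $\varepsilon>0$. Choose $g_\pm\in\mathcal C(\Lambda)$ within $\varepsilon$ of the functions $(1\pm x_1)/2$, where $x_1$ is the first coordinate. Both functions have a zero on $S^m$, and $\max k_\lambda/\min k_\lambda=e^{2\kappa_\lambda}$ on $S^m$. So the terms of $g_\pm$ with $\kappa_\lambda<4^p$ add up to at most $\varepsilon e^{2\cdot4^p}$ everywhere. Delete these terms from $g_++g_-$. For small $\varepsilon$ we obtain $g=\sum b_\lambda k_\lambda\in\mathcal C(\Lambda)$, using only levels $\ge p$, with $1/2\le g\le2$.

Evaluating $g$ at $\mu_\tau$ for some $\tau\in Q$ and using \eqref{cell} gives $\sum_{\lambda\in Q}b_\lambda\le2e^{D^2/2}$ for each cell $Q$. Thus, for every probability measure $\nu$,
$$\frac12\le\int g\,d\nu\le2e^{D^2/2}\sum_{Q\text{ of level }\ge p}\ \sup_{\lambda\in\Lambda\cap Q}\int k_\lambda\,d\nu .$$
The tails of the series $W(\Lambda,\nu)$ do not tend to zero, so it diverges.

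(a)$\Rightarrow$(c). If $\varphi$ is continuous and strictly positive, approximating $3\varphi/4$ gives $g\in\mathcal C(\Lambda)$ with $0<\varphi-g<\varphi/2$. Apply this to the given density and then to the successive remainders. The result is a uniformly convergent series of positive multiples of the $f_\lambda$, and integration shows that its coefficients sum to one.

(c)$\Rightarrow$(a). The closure of $\mathcal C(\Lambda)$ contains all strictly positive continuous functions, hence all non-negative ones.

Finally, if $\Lambda$ is sparse, then $W(\Lambda,\nu)$ is finite exactly when $\int\sum_{\lambda\in\Lambda}k_\lambda\,d\nu$ is finite. So (d) implies (b), and the converse follows by taking $\nu=\delta_x$.
\end{proof}

\section{Proofs of the Remaining Results}
\label{sec:rest}
In the first two proofs we write $k_j=k_{(\mu_j,\kappa_j)}$ and $\Lambda=\{(\mu_j,\kappa_j):j\ge1\}$.

\begin{proof}[Proof of Theorem \ref{muntz}]
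If $\sum\kappa_j^{-m/2}<\infty$, then \eqref{mass} gives $W(\Lambda,\nu)<\infty$ for the uniform measure $\nu$, whatever the directions are.

Suppose that the series diverges. Reorder the $\kappa_j$ to be non-decreasing and put $\rho_j=D\kappa_j^{-1/2}$. We choose the directions in rounds. A round starts at an index whose level exceeds all levels used in earlier rounds, and runs through consecutive indices. At index $j$ we choose $\mu_j$ so that $|\mu_j-\mu_i|\ge\rho_i$ for all earlier $i$ in the round. The round ends when no such point exists.

Within a round, the open caps with centres $\mu_j$ and radii $\rho_j/2$ are disjoint. Since $\sum\rho_j^m=\infty$, each round is finite. When it ends, every $x$ is within $\rho_j$ of some $\mu_j$ of the round, and then $k_j(x)\ge e^{-D^2/2}$. By \eqref{cell}, no cell contains two of the parameters chosen in the rounds. These parameters thus form a sparse set satisfying (d). The skipped indices may be given arbitrary directions.
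\end{proof}

The next proof adapts methods from Dvoretzky's random covering problem. In particular, its second half is based on Billard's second moment argument \citep[Chapter~11]{kahane1985}. For the covering problem itself see \citet{shepp1972} and \citet{zhou2026}, and for weighted covering sums see \citet{fan1993}. We use no theorem from these works.

\begin{proof}[Proof of Theorem \ref{random}]
Constants may now depend on the sequence $(a_j)$. Put $r_j=(\beta j)^{-1/m}$, so that $k_j(x)=\exp(-a_j|x-\mu_j|^2/r_j^2)$. By \eqref{cap}, for large $j$,
\begin{equation}\label{vj}
v(tr_j)=\frac{t^m+O(j^{-2/m})}{j}\qquad\text{uniformly in }0\le t\le2 .
\end{equation}

\emph{The divergent case.} Let $B_\ell=\{j:2^\ell\le j<2^{\ell+1}\}$ and $A_\ell=\max(1,a_{2^{\ell+1}})$. Then
\begin{equation}\label{cond}
\sum_\ell e^{-A_\ell}/A_\ell=\infty .
\end{equation}
This is clear if $(a_j)$ is bounded. Otherwise, for large $\ell$, the $\ell$th term dominates the part of \eqref{test} with $j\in B_{\ell+1}$.

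The random set need not be sparse, so we discount clusters. Let $K=D/\sqrt{2a_1}$, and for $j\in B_\ell$ let $N_j\ge1$ be the number of $i\in B_\ell$ with $|\mu_i-\mu_j|\le Kr_{2^\ell}$. By rotation invariance $N_j$ is independent of $\mu_j$, and $\E N_j\le C$. By \eqref{cell}, the numbers $1/N_j$ belonging to one block and one cell sum to at most one. If $i<j$ have the same level, then $(j/i)^{2/m}\le\kappa_j/\kappa_i<4$, so each cell meets at most $m+1$ blocks. Put $M_\ell=\sum_{j\in B_\ell}k_j/N_j$, and let $\ell_0$ be a large constant. Then, for every probability measure $\nu$,
$$\int\sum_{\ell\ge\ell_0}M_\ell\,d\nu\le(m+1)W(\Lambda,\nu).$$
By Theorem \ref{criterion}, it suffices to show that almost surely $\sum_\ell M_\ell(x)=\infty$ for all $x$.

Fix $z\in S^m$ and $\ell\ge\ell_0$, and write $A=A_\ell$. With a constant $\Gamma$ chosen below, set
$$U_j=\frac{|z-\mu_j|}{r_j}+\ell^{-2}\quad(j\in B_\ell),\qquad\phi_\ell(z)=\Gamma\sum_{j\in B_\ell}\frac{e^{A(1-U_j^2)}}{N_j}.$$
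By \eqref{vj}, Bernoulli's inequality and $\sum_{j\in B_\ell}1/j\ge\log2$,
\begin{align*}
\PP\big(U_j>1+1/A\text{ for all }j\in B_\ell\big)&\le\exp\big(-(1+1/A-C\ell^{-2})\log2\big)\\
&\le\tfrac12e^{C\ell^{-2}}\Big(1-\frac1{2A}\Big).
\end{align*}
The density of $U_j$ on $[0,2]$ is at most $C/j$. Using $e^{-y}\le1/y$ and the independence of $N_j$ and $U_j$, we get
$$\E\big[e^{-\phi_\ell(z)};\,U_j\le1+1/A\big]\le\frac{\E N_j}{\Gamma}\cdot\frac Cj\int_0^{1+1/A}e^{A(u^2-1)}\,du\le\frac{C}{\Gamma jA}.$$
Choose $\Gamma$ so that the last bound is at most $1/(8jA)$. Since $\sum_{j\in B_\ell}1/j\le1$, the two estimates combine to give
\begin{equation}\label{laplace}
\E e^{-\phi_\ell(z)}\le\tfrac12\exp\Big(C\ell^{-2}-\frac1{4A_\ell}\Big).
\end{equation}
The blocks are independent. By \eqref{laplace} and Markov's inequality, the bound
\begin{equation}\label{net}
\sum_{\ell=\ell_0}^n\phi_\ell(z)\ge\sum_{\ell=\ell_0}^n\frac1{4A_\ell}-(2m+2)\log n
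\end{equation}
fails with probability at most $C2^{-n}n^{-2m-2}$.

Choose a deterministic net $Z_n\subset S^m$ of at most $C2^nn^{2m}$ points such that each $x\in S^m$ lies within $n^{-2}r_{2^{n+1}}$ of some $z\in Z_n$. For such $x$ and $z$ we have $\Gamma e^{A_\ell}M_\ell(x)\ge\phi_\ell(z)$ whenever $\ell_0\le\ell\le n$. By the Borel--Cantelli lemma, almost surely \eqref{net} holds for all large $n$ and all $z\in Z_n$. On this event, for every $x$, the partial sums of
$$y_\ell=\Gamma e^{A_\ell}M_\ell(x)-\frac1{4A_\ell}+\frac{2m+2}{\ell}$$
are bounded below. As $e^{-A_\ell}$ is non-increasing, summation by parts shows that the partial sums of $e^{-A_\ell}y_\ell$ are also bounded below. That is,
$$\Gamma\sum_{\ell=\ell_0}^nM_\ell(x)\ge\sum_{\ell=\ell_0}^ne^{-A_\ell}\Big(\frac1{4A_\ell}-\frac{2m+2}\ell\Big)-O(1).$$
On the right, the terms with $A_\ell>\ell/(16m+16)$ are absolutely summable, and so are the corresponding terms of \eqref{cond}. Each other term is at least $e^{-A_\ell}/(8A_\ell)$. By \eqref{cond} the right side tends to infinity, as required.

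\emph{The convergent case.} Here $a_j\to\infty$. We show that almost surely $\sum_jk_j(x)<\infty$ for some $x$, so that (b) fails for $\nu=\delta_x$. Replacing $a_j$ by $\min(a_j,\log j)$ for large $j$ increases $k_j$ and keeps \eqref{test} convergent. We may therefore assume that $1\le a_j\le\log j$ for $j\ge j_0$, where $j_0$ is a large constant. All indices below are at least $j_0$.

Let $s_j=1-2/\log j\ge1/2$ and $v_j=v(s_jr_j)\le1/2$. Since $a_js_j^2\ge a_j-4$, it follows from \eqref{cap} that
\begin{equation}\label{outside}
\begin{aligned}
\E\big[k_j(x);\,|x-\mu_j|>s_jr_j\big]&\le\frac Cj\int_{s_j}^\infty u^{m-1}e^{-a_ju^2}du+e^{-1/r_j^2}\\
&\le\frac{Ce^{-a_j}}{ja_j}+e^{-1/r_j^2}.
\end{aligned}
\end{equation}
Let $E_n=\{x:|x-\mu_j|>s_jr_j\text{ for all }j\le n\}$ and $P_n=\prod_{j\le n}(1-v_j)$, and put
$$X_n=\frac1{\omega_mP_n}\int_{E_n}d\omega_m,\qquad Y_n=\frac1{\omega_mP_n}\int_{E_n}\sum_{j\le n}k_j\,d\omega_m .$$
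Then $\E X_n=1$. By independence and \eqref{outside}, $\E Y_n\le B$ for a constant $B$.

To bound $\E X_n^2$, fix $x\ne y$ and let $J=\beta^{-1}(2/|x-y|)^m$. The ratio $\PP(x,y\in E_n)/P_n^2$ is a product over $j\le n$ whose $j$th factor is at most $(1-v_j)^{-1}$. For $j>J$ the two caps that $\mu_j$ must avoid are disjoint, and the factor is $(1-2v_j)/(1-v_j)^2\le1$. By \eqref{vj}, $v_j\le(1-2/\log j+Cj^{-2/m})/j$. Hence
$$\frac{\PP(x,y\in E_n)}{P_n^2}\le\prod_{j\le J}(1-v_j)^{-1}\le\frac{C}{|x-y|^m\log^2(4/|x-y|)}.$$
The right side is integrable over $S^m\times S^m$, so $\sup_n\E X_n^2<\infty$.

The Paley--Zygmund inequality now gives $\PP(X_n\ge1/2)\ge\theta$ with $\theta>0$ independent of $n$. Also $\PP(Y_n>2B/\theta)\le\theta/2$. Thus, with probability at least $\theta/2$, the compact set $\{x:\sum_{j\le n}k_j(x)\le4B/\theta\}$ is non-empty. These sets decrease with $n$, so their intersection is non-empty with probability at least $\theta/2$. The event that $\sum_jk_j(x)<\infty$ for some $x$ equals $\{\sup_n\min_x\sum_{j\le n}k_j(x)<\infty\}$ and is a tail event. By Kolmogorov's zero--one law it has probability one.
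\end{proof}

The sufficiency in Theorem \ref{common} is proved by discretizing a spherical convolution, following \citet{ng2020}.

\begin{proof}[Proof of Theorem \ref{common}]
Suppose that $\kappa\ge1$ and $\sqrt\kappa\,h_\Lambda(\kappa)<\varepsilon\le1$. By compactness there is a Borel map $\sigma:S^m\to S^m$ with finitely many values such that $(\sigma(y),\kappa)\in\Lambda$ and $|\sigma(y)-y|\le\varepsilon/\sqrt\kappa$. For a continuous density $f$, the function $g=\int f_{(\sigma(y),\kappa)}f(y)\,d\omega_m(y)$ is a finite mixture with concentration $\kappa$. The mean value theorem gives
$$|k_{(\sigma(y),\kappa)}(x)-k_{(y,\kappa)}(x)|\le C\varepsilon e^{-\kappa|x-y|^2/4}.$$
By \eqref{mass}, $g$ is within $C\varepsilon\|f\|_\infty$ of $\int f_{(y,\kappa)}f(y)\,d\omega_m(y)$. The latter tends uniformly to $f$ as $\kappa\to\infty$, because the kernels form an approximate identity. This proves sufficiency.

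Conversely, suppose that $\sqrt\kappa\,h_\Lambda(\kappa)>\varepsilon>0$ for all large $\kappa$. Let $f$ be a strictly positive continuous density that is not Lipschitz, and suppose that a sequence of mixtures $g$ from $\Lambda$, each with a common concentration $\kappa$, converges uniformly to $f$. Limits below are taken along this sequence. Mixtures with bounded concentrations are uniformly Lipschitz, so $\kappa\to\infty$.

For each $g$ choose a point $x_0$ at distance at least $\varepsilon/\sqrt\kappa$ from all its mean directions, and use coordinates in which $x_0=(0,\dots,0,1)$. For fixed $u\in\R^m$ let $x_u=(u/\sqrt\kappa,\sqrt{1-|u|^2/\kappa})$. Let $\tilde g$ be the part of $g$ with mean directions within $\kappa^{-1/4}$ of $x_0$. At $x_0$ and $x_u$ we have $g-\tilde g=O(\kappa^{m/2}e^{-\sqrt\kappa/8})$. Since $f$ is positive and uniformly continuous, $\tilde g(x_u)/\tilde g(x_0)\to1$.

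Write each mean direction of $\tilde g$ as $\mu=(y/\sqrt\kappa,\mu_{m+1})$. For large $\kappa$ we have $|y|\ge\varepsilon/2$, and $\mu_{m+1}\to1$ uniformly. Let $P$ be the probability measure on $\R^m$ that assigns to each $y$ the share of its component in $\tilde g(x_0)$. Uniformly over the components,
$$\kappa\langle\mu,x_u-x_0\rangle=\langle u,y\rangle-|u|^2/2+o(1).$$
Therefore $\int e^{\langle u,y\rangle}dP(y)\to e^{|u|^2/2}$ for every $u$. By the continuity theorem for moment generating functions, $P$ converges weakly to the standard normal law. This contradicts $P(|y|<\varepsilon/2)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) For $i\ge3$ define $z_i>0$ by $e^{-z_i^2/2}=1/(i\log i)$, and let $H_i=\lceil\sqrt{z_i}\,\rceil$. If $\xi_1,\dots,\xi_{H_i}$ are equally spaced unit vectors in a plane, then
$$\gamma_i(a,b):=e^{-|(z_i+1)\xi_b-\xi_a|^2/2}=\frac{e^{-(z_i+1)|\xi_a-\xi_b|^2/2}}{i\log i}.$$
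We have $H_i^2\le2(z_i+1)$ and $|\xi_a-\xi_b|\ge4d/H_i$, where $d$ is the cyclic distance between $a$ and $b$. Hence $\sum_b\gamma_i(a,b)\le C/(i\log i)$.

We build a Cantor set $E\subset S^m$, starting with a single point as generation $3$. Suppose that generation $i$, consisting of $V_i$ points, has been chosen. At each of its points $y$, take vectors $\xi_a$ as above in the tangent space, and let $\exp_y$ be the exponential map of the sphere. For a large number $\kappa_i$, attach to $y$ the $H_i$ parameters and $H_i$ children
$$\lambda(y,a)=\big(\exp_y(\xi_a/\sqrt{\kappa_i}),\kappa_i\big),\qquad y_b=\exp_y\big((z_i+1)\xi_b/\sqrt{\kappa_i}\big).$$
The children form generation $i+1$. As $\kappa_i\to\infty$, we have $k_{\lambda(y,a)}(y_b)\to\gamma_i(a,b)$, while $k_{\lambda(y,a)}$ tends to zero at the children of the other points. Later descendants can be kept as close to the children as we wish. So if $\kappa_i$ grows fast enough, the generations have distinct levels, distinct lines of descent converge to distinct points of a compact set $E$, and for $x\in E$:
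\begin{itemize}
\item $\frac12\gamma_i(a,b)\le k_{\lambda(y,a)}(x)\le2\gamma_i(a,b)$ if $x$ descends from $y_b$;
\item $k_{\lambda(y,a)}(x)\le2^{-i}/V_i$ if $x$ does not descend from $y$.
\end{itemize}

Let $\Lambda$ consist of all the $\lambda(y,a)$, together with all $(\mu,4^n)$, $n\ge0$, such that $\operatorname{dist}(\mu,E)\ge2^{-n/2}$. If $x\notin E$, then $(x,4^n)\in\Lambda$ for all large $n$. If $x\in E$, taking $a=b$ shows that generation $i$ contributes at least $1/(2i\log i)$ to $W(\Lambda,\delta_x)$. In both cases $W(\Lambda,\delta_x)=\infty$.

Let $\nu$ be the probability measure on $E$ that divides mass equally among children. The parameters attached to one point $y$ meet at most $C$ cells, and there are at most $C2^{n(m+1)}$ cells of level $n$. Therefore
$$W(\Lambda,\nu)\le C\sum_{i\ge3}\Big(\frac1{H_i\,i\log i}+2^{-i}\Big)+C\sum_{n\ge0}2^{n(m+1)}e^{-2^n/2}.$$
This is finite because $H_i\ge(\log i)^{1/4}$. By Theorem \ref{criterion}, $\Lambda$ is not universal.

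(ii) By \eqref{cell}, each of the levels $0,\dots,q$ contributes at least $e^{-D^2/2}$ to $W_{0,q}(\Lambda,\nu)$, for every $\nu$. Along a great circle through $x_0$, parametrized by arc length $t$ from $x_0$, direct differentiation gives $f_\lambda''\ge-\kappa_\lambda f_\lambda$. Hence $g''\ge-4^{q+1}g$. If $\varepsilon=\|f-g\|_\infty\le1$, then for $0\le t\le1$,
$$ct-4\varepsilon\le2g(0)-g(t)-g(-t)\le C4^qt^2 .$$
Taking $t$ to be a small multiple of $4^{-q}$ gives $\varepsilon\ge c\,4^{-q}\ge c\,e^{-CW_{0,q}(\Lambda)}$.
\end{proof}

\end{document}
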